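\documentclass[10pt]{article}
\usepackage[british]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib,parskip,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hw}{\mathcal{H}_{\mathbf{w}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}

\title{The multivariate madogram without complete observations:\\ convex storms and empty polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

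\begin{document}
\maketitle

\begin{abstract}
The hybrid estimator of the multivariate madogram needs years in which all $d$ stations report, and a large network may have none. We ask which groups of stations really have to be observed together. We answer this for maxima generated by stationary storms with convex level sets and an otherwise arbitrary random profile, when data are missing completely at random. The extremal coefficient of the network is identified if and only if every empty convex polygon of stations, or a translate of it, is observed with positive probability. A weighted version of this criterion holds at every point of the madogram, and the smallest of these probabilities gives the minimax rate. Four simultaneous records are needed on a grid. Six are needed for any 30 or more stations in general position, and six suffice for suitable networks of any size. We also prove that, for every planar network, the Delaunay triples alone determine the extremal coefficient within a factor $2a-1$, where $a$ bounds the elongation of the storms. The order of this factor is optimal.

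\smallskip
\noindent MSC2020 subject classifications: 62D10, 62G05, 62G32, 60G70, 52C10.
\end{abstract}

\section{Introduction}

Rain gauges break down, open late and close early, so the number of years common to a group of stations falls quickly with the size of the group. \citet{BDLT} estimate extremal dependence from such records with the hybrid construction of \citet{Segers}: each margin uses all the data of its station, and the dependence is estimated on the complete rows. Their variance formula involves the inverse of the probability $p$ of a complete row. In their study of Canadian rainfall, clusters of 7 stations can be analysed, but clusters of 13 are abandoned for lack of overlap. The locations of the stations serve to form the clusters and play no further role. This paper shows that the locations can decide how much overlap is needed.

Let $\X=(X_1,\dots,X_d)$ have continuous margins $F_1,\dots,F_d$, and put $U_j=F_j(X_j)$. We suppose that its copula is an extreme value copula, that is,
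\[
\Prob(U_1\le e^{-x_1},\dots,U_d\le e^{-x_d})=e^{-\ell(\x)},\qquad \x\in[0,\infty)^d,
\]
with $\ell$ homogeneous of order one. The Pickands function $A$ is the restriction of $\ell$ to the unit simplex $\Delta^{d-1}$. The $\w$-madogram of \citet{Marcon} is
\begin{equation}\label{eq:mado}
\nu(\w)=\E\Big[\bigvee_{j=1}^d U_j^{1/w_j}-\frac1d\sum_{j=1}^d U_j^{1/w_j}\Big]
=\frac{A(\w)}{1+A(\w)}-c(\w),\qquad c(\w)=\frac1d\sum_{j=1}^d\frac{w_j}{1+w_j}.
\end{equation}
Its value at the barycentre is equivalent to the extremal coefficient $\theta=d\,A(1/d,\dots,1/d)$, which is the quantity reported for each cluster in applications.

Without further structure, small groups of stations say little about $\theta$. The constraints between extremal coefficients of different orders are described by \citet{ST} and \citet{SS}; they are those satisfied by measures of unions of sets. For arbitrary sets, intersections of order at most $k\le\sqrt d$ determine the measure of the union only within a factor of order $d/k^2$ \citep{LN}. Geometry is known to shorten the inclusion--exclusion formula. \citet{NW} treat equal balls by means of the Delaunay triangulation, \citet{ER} treat pseudodiscs, and \citet{ShT} treat translates of a strictly convex planar body. These formulas are built for given sets, whereas the shape of a storm is random and unknown. A formula that does not depend on the shape comes from the Euler relation for the free sets of a convex geometry \citep{EJ}, whose use in inclusion--exclusion is developed by \citet{Dohmen}. We borrow that relation. To our knowledge, its converse for stationary storms, its consequences for missing data, and the error of the Delaunay formula for an unknown shape have not been studied.

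\paragraph{Main results}
We work in the nonparametric class of mixed moving maxima whose storms have convex level sets. Theorem~\ref{th:id} characterises, for every network and every $\w$, the missing mechanisms under which $\nu(\w)$ is identified. The groups that must be observed, which we call holes, are at the barycentre the empty convex polygons of the Erd\H{o}s--Szekeres theory. Theorem~\ref{th:minimax} shows that the minimax risk is of order $1/(n\pi_*)$, where $\pi_*$ is the probability of seeing the least often observed hole. Under independent missingness, Theorem~\ref{th:large} gives a rank-based estimator whose risk bound involves the network only through $d$ and the size of its largest hole. Finally, Theorem~\ref{th:del} bounds $\theta$ from both sides when only neighbouring stations overlap. The ratio of the two bounds depends neither on $d$ nor on the positions of the stations.

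\paragraph{Notations}
The stations are distinct points $s_1,\dots,s_d$ of $\R^m$, and $P=\{s_1,\dots,s_d\}$. We write $|\cdot|$ for the cardinality of a set of indices and for the Lebesgue measure of a subset of $\R^m$. The closed Euclidean ball with centre $z$ and radius $t$ is $B(z,t)$, and sums of sets are Minkowski sums. For $G\subset\{1,\dots,d\}$, $\ell_G(\x)$ is the value of $\ell$ after the coordinates outside $G$ are set to zero, and $\theta_G=\ell_G(1,\dots,1)$. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

Section~\ref{sec:theory} contains the results on identification and estimation, and Section~\ref{sec:networks} evaluates them on several networks. Section~\ref{sec:del} deals with non-concomitant records, and Section~\ref{sec:conc} concludes. The proofs are collected in Appendix~\ref{app}.

\section{Identification and estimation of the madogram without complete rows}\label{sec:theory}

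A \emph{storm profile} is a measurable random function $f:\R^m\to[0,\infty)$ with $\E\int f=1$. Let $(r_i,y_i)$ be the points of a unit rate Poisson process on $(0,\infty)\times\R^m$, marked by independent copies $f_i$ of $f$. The field $Z(s)=\sup_i f_i(s-y_i)/r_i$ is stationary and max-stable with unit Fr\'echet margins \citep{Smith,Schlather}. At the stations it has
\begin{equation}\label{eq:ell}
\ell(\x)=\E\int_{\R^m}\bigvee_{j=1}^d x_jf(s_j-y)\,dy .
\end{equation}

\begin{assumption}\label{A}
The vector $\X$ has continuous margins and the copula of $(Z(s_1),\dots,Z(s_d))$, for a storm profile whose level sets $\{f>r\}$, $r>0$, are almost surely all convex.
\end{assumption}

The law of $f$ is otherwise unrestricted. The class contains Smith's model with a fixed or random covariance matrix and storms carried by random convex sets \citep{LBB}. It also contains all max-mixtures of these with each other and with independence.

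Let $O\subset\{1,\dots,d\}$ be the random set of observed stations. The data are $(O_i,(X_{i,j})_{j\in O_i})$, $1\le i\le n$, where the $(O_i,\X_i)$ are independent copies of $(O,\X)$.

\begin{assumption}\label{B}
The set $O$ is independent of $\X$ (data missing completely at random).
\end{assumption}

From now on we fix $\w\in\Delta^{d-1}$ such that $J=\{j:w_j>0\}$ has at least two elements. At the remaining points $\nu$ is a known constant.

\begin{definition}
For $S\subset J$ let
\[
\tau(S)=\big\{k\in J:\ s_k\in\conv\{s_j: j\in S,\ w_j\le w_k\}\big\}.
\]
The set $S$ is \emph{closed} if $\tau(S)=S$. A \emph{hole} is a nonempty subset of $J$ all of whose subsets are closed. We denote by $\Hw$ the family of holes and by $h(\w)$ the largest cardinality of a hole.
\end{definition}

When the positive weights are equal, a hole is a group of stations in convex position whose convex hull contains no other station of $J$. Single points and empty segments are included.

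We call $G'\subset\{1,\dots,d\}$ a \emph{translate} of $G$ if there is a bijection $j\mapsto j'$ from $G$ to $G'$ such that $s_{j'}-s_j$ does not depend on $j$. Put
\[
\pi(G)=\Prob(O\text{ contains a translate of }G),\qquad \pi_*(\w)=\min_{H\in\Hw}\pi(H).
\]
We say that $\nu(\w)$ is \emph{identified} if any two laws of $\X$ that satisfy Assumption~\ref{A} and produce the same law of the data have the same $\nu(\w)$.

\begin{theorem}\label{th:id}
Under Assumptions~\ref{A} and~\ref{B}, $\nu(\w)$ is identified if and only if $\pi_*(\w)>0$. Moreover, under Assumption~\ref{A},
\begin{equation}\label{eq:formula}
A(\w)=\sum_{G\in\Hw}\gamma_G\,\ell_G(\w),\qquad
\gamma_G=\sum_{H\in\Hw,\ H\supset G}(-1)^{|H|-|G|}.
\end{equation}
\end{theorem}

The necessity concerns the whole joint law of every observed group. Thus an unobserved hole cannot be compensated by other values of the madogram, by nonlinear formulas, or by stations outside $J$.

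Equation~\eqref{eq:formula} suggests applying the hybrid construction hole by hole. Let $n_j$ be the number of observations at station $j$. For $j\in O_i$, let $\widetilde U_{i,j}$ be the rank of $X_{i,j}$ among them, divided by $n_j+1$.

\begin{definition}\label{def:hole}
For $G\in\Hw$, choose a translate $G'$ that maximises the number $N_G$ of rows with $G'\subset O_i$, ties being broken by a fixed rule. Set
\[
\hat\mu_G=\min\Big\{\frac12,\ \frac1{N_G}\sum_{i:\,G'\subset O_i}\ \bigvee_{j\in G}\widetilde U_{i,j'}^{1/w_j}\Big\},
\qquad \hat\ell_G=\frac{\hat\mu_G}{1-\hat\mu_G},
\]
with $\hat\mu_G=0$ if $N_G=0$. The estimator $\hat\nu_n(\w)$ is obtained by truncating $\sum_G\gamma_G\hat\ell_G$ to $[0,1]$ and substituting the result for $A(\w)$ in \eqref{eq:mado}.
\end{definition}

\begin{theorem}\label{th:minimax}
There are constants $0<\kappa_1\le\kappa_2<\infty$, depending only on the stations and on $\w$, such that under Assumption~\ref{B}, for every $n\ge1$ and every law of $O$,
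\[
\kappa_1\min\Big\{1,\frac1{n\pi_*(\w)}\Big\}
\le\inf_{\hat\nu}\sup\E\big(\hat\nu-\nu(\w)\big)^2
\le\sup\E\big(\hat\nu_n(\w)-\nu(\w)\big)^2
\le\kappa_2\min\Big\{1,\frac1{n\pi_*(\w)}\Big\}.
\]
The suprema are over the laws satisfying Assumption~\ref{A}, and the infimum is over all estimators. The lower bound holds even if the margins and the law of $O$ are known.
\end{theorem}

The effective sample size is therefore $n\pi_*(\w)$ in place of $np$. The constant $\kappa_2$ grows with the number of holes. This can be avoided when the stations fail independently, which is the mechanism simulated by \citet{BDLT}.

\begin{assumption}\label{C}
The events $\{j\in O\}$ are independent, with known probabilities $p_j\ge q>0$.
\end{assumption}

\begin{definition}\label{def:large}
Put $g(\emptyset)=0$ and, for nonempty $S\subset J$,
\[
g(S)=1-\ind_{\{S\in\Hw\}}\prod_{j\in S}\Big(1-\frac1{p_j}\Big).
\]
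For $t>0$ let $\hat\varphi(t)=n^{-1}\sum_{i=1}^n g\big(\{j\in O_i:\widetilde U_{i,j}>e^{-tw_j}\}\big)$. With $L=\lceil\ln n\rceil$, set for $1\le k\le L$
\[
\vartheta_k=\frac{(2k-1)\pi}{4L},\qquad t_k=\sin^2\vartheta_k,\qquad \lambda_k=\frac{(-1)^{k-1}}L\cot\vartheta_k .
\]
The estimator $\check\nu_n(\w)$ is obtained by truncating $\sum_k\lambda_k\hat\varphi(t_k)/t_k$ to $[0,1]$ and substituting the result for $A(\w)$ in \eqref{eq:mado}.
\end{definition}

\begin{theorem}\label{th:large}
There is an absolute constant $\kappa$ such that, under Assumptions~\ref{A}, \ref{B} and~\ref{C}, for every network and every $n\ge2$,
\[
\E\big(\check\nu_n(\w)-\nu(\w)\big)^2\le\kappa\,q^{-2h(\w)}\,\frac{d\ln^2n}{n}.
\]
If the margins are known and $U_{i,j}$ is used in place of $\widetilde U_{i,j}$, the factor $d$ can be removed.
\end{theorem}

\begin{remark}
Without the indicator of $\Hw$, $g$ corresponds to the unbiased estimator used for binary vectors with erasures \citep{DRWY}, which is exponentially large in $d$ when $q<1/2$. For arbitrary binary vectors and $q<1/2$, the best mean squared error for the probability of the zero vector, uniformly in $d$, is $n^{-q/(1-q)}$ up to logarithms \citep{PSW}. With convex storms and holes of bounded size, the exponent of $n$ is $-1$ for every $q>0$. The indicator arises from conditioning on the convex hull of the observed exceedances of a storm, in the spirit of \citet{BR}. The extrapolation to $t=0$ removes the effect of several storms in the same year.
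\end{remark}

\section{Results for particular networks}\label{sec:networks}

In this section $\w$ is the barycentre, so that the target is $\theta$, and $h=h(\w)$.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{A} and~\ref{B} hold. If $O$ is a uniformly chosen set of $k$ stations, then $\theta$ is identified if and only if $k\ge h$. If the stations are observed independently with probability $q$, the minimax risk is of order $\min\{1,1/(nq^h)\}$, with constants free of $n$ and $q$. For planar networks, $h$ takes the following values.
\begin{enumerate}
\item[(i)] If the stations lie on a line, $h=2$. If they lie on a circle, $h=d$.
\item[(ii)] If they form a full rectangular piece of a lattice, with at least two rows and two columns, $h=4$.
\item[(iii)] If $d\ge30$ and no three stations are collinear, $h\ge6$. For every $d\ge30$ some such network has $h=6$.
\item[(iv)] If they are drawn independently and uniformly from a bounded convex region, $h$ is of order $\ln d/\ln\ln d$ with probability tending to one.
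\end{enumerate}
\end{corollary}

On a $10\times10$ grid with $q=0.75$, a complete row has probability below $10^{-12}$, while every hole is observed with probability above $0.31$. For fixed $q$, the bound of Theorem~\ref{th:large} is of order $d\ln^2n/n$ on a grid and $d^{1+o(1)}\ln^2n/n$ on a random network. The hybrid estimator needs $n$ of order $q^{-d}$ merely to be defined.

\begin{remark}
The dependence on $\w$ in Theorem~\ref{th:id} is essential. Take a point whose distances to the stations are distinct, and let $w_j>0$ increase strictly with the distance from $s_j$ to that point. No station is in the convex hull of strictly closer ones, so every set is closed and $h(\w)=d$. Hence the entire function $\nu$ is identified only if $p>0$, on any network.
\end{remark}

\section{Extremal dependence of non-concomitant records via Delaunay triangles}\label{sec:del}

Holes can be long and thin. If no three stations are collinear, every pair is a hole, however distant its members. This matters when each station operates during one uninterrupted period. If no two pairs are translates, Theorem~\ref{th:id} requires all the periods to meet pairwise, and then they have a common part. For such records, exact identification is possible only if complete rows occur. We now show that approximate identification needs much less.

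Let $m=2$, suppose that the stations are not all collinear, and let $\T$ be a Delaunay triangulation of $P$. Denote by $d_{\mathrm{int}}$ the number of stations in the interior of $\conv P$, and define
\begin{equation}\label{eq:thetaT}
\theta_\T=\sum_{\text{triangles }G}\theta_G-\sum_{\text{interior edges }G}\theta_G+d_{\mathrm{int}}.
\end{equation}
This quantity is identified as soon as each triangle is observed with positive probability. For uninterrupted records, it is enough that each period overlaps those of the neighbouring stations. Each term can then be estimated at rate $n^{-1/2}$ as in Definition~\ref{def:hole}.

\begin{definition}
The \emph{elongation} of a planar convex body $K$ is the smallest $a\ge1$ such that $K\subset B(z,a\rho)$ for every disc $B(z,\rho)$ of maximal radius contained in $K$.
\end{definition}

For an ellipse this is the ratio of the axes.

\begin{theorem}\label{th:del}
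Let Assumption~\ref{A} hold with $m=2$. Suppose that, almost surely, the closure of every level set $\{f>r\}$, $r>0$, of positive area has elongation at most $a$. Then, for every network,
\[
\frac{\theta_\T}{2a-1}\ \le\ \theta\ \le\ \theta_\T .
\]
The second inequality needs no bound on the elongation.
\end{theorem}

Nothing is assumed on the sizes or orientations of the storms, or on the spacing of the stations. For $a=1$ one recovers the planar identity of \citet{NW}. The next two remarks show that the order in $a$ is optimal for these data and that the triangles cannot be dropped.

\begin{remark}\label{rem:sharp}
Take the $d=N^2$ stations $i\,(3,2)+k\,(-3,2)$, $1\le i,k\le N$. The Delaunay edges are translates of $(\pm3,2)$ and $(0,4)$. Let $f$ be the normalised indicator of an open ellipse $K$ with horizontal semi-axis $a$ and vertical semi-axis $1$. No storm covers both ends of an edge, so the three stations of each triangle are independent. The same is true for very small circular storms, which give $\theta=d$. For the ellipse, $\theta=|P-K|/(\pi a)\le(12d+O(N))/(\pi a)$. Letting $N\to\infty$, no method based on the laws of the Delaunay triples can guarantee a ratio of bounds below $\pi a/12$.
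\end{remark}

\begin{remark}
The laws of the Delaunay pairs give no bounded ratio, even for $a=1$. Take a large rhombus of the unit triangular lattice. The normalised indicator of a disc of large radius $R$ gives $\theta/d=O(R^{-2})$ and $\theta_G=1+\delta$ on every edge, with $\delta$ of order $1/R$. Now use a disc of radius $1/4$ with probability $\delta/2$, and otherwise a disc whose radius is adjusted to keep $\theta_G=1+\delta$. For indicator storms $\theta_G$ determines the law of the pair, so these laws are unchanged. However, now $\theta/d\ge\delta/2$.
\end{remark}

\section{Conclusions}\label{sec:conc}

For convex storms, the overlap needed to estimate the madogram is a geometric property of the network. The holes are exactly the groups that have to be observed, and the rarest of them sets the rate. If only neighbours overlap, the extremal coefficient is still known within a factor that does not grow with the number of stations.

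Several points remain open. Brown--Resnick fields with rough paths are not generated by convex storms, and our results do not cover them. We do not know whether the factors $q^{-2h}$ and $d\ln^2n$ in Theorem~\ref{th:large} are optimal, and we have not studied the estimators numerically. The best coefficient of $a$ in Theorem~\ref{th:del} lies between $\pi/12$ and $2$. It would also be interesting to know whether groups of bounded size determine $\theta$ within an absolute factor when the elongation is unrestricted.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of main results}

Two lemmas are needed for Theorems~\ref{th:id} to~\ref{th:large}. The first is the Euler relation of \citet{EJ} for the operator $\tau$. The second builds a perturbation of the storm profile that is visible only on the translates of one hole. Both are proved in Section~\ref{app:aux}.

\begin{lemma}\label{lem:euler}
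If $E\subset J$ is closed and nonempty, then $\sum_{H\in\Hw,\,H\subset E}(-1)^{|H|-1}=1$.
\end{lemma}

\begin{lemma}\label{lem:caps}
Let $H\in\Hw$ with $|H|\ge2$. There are measurable functions $f_S:\R^m\to[0,\infty)$, $S\subset H$, with bounded support, finitely many values and convex level sets, such that
\[
D(\x)=\sum_{S\subset H}(-1)^{|S|}\int\bigvee_{k=1}^d x_kf_S(s_k-y)\,dy
\]
satisfies $D(\w)<0$, while $D(\x)=0$ whenever $\{k:x_k>0\}$ contains no translate of $H$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:id}]
To a storm $(r,y,f)$ we attach the set $E(r,y,f)=\{j:w_jf(s_j-y)>r\}\subset J$. This set is closed. Indeed, suppose that $s_k$ is in the convex hull of points $s_j$ with $j\in E(r,y,f)$ and $w_j\le w_k$. Each such $s_j-y$ lies in the convex set $\{f>r/w_k\}$, and hence so does $s_k-y$.

For nonempty $E\subset J$ put $\Lambda(E)=\E\iint\ind_{\{E(r,y,f)=E\}}\,dr\,dy$. Then $\Lambda$ vanishes on sets that are not closed, and \eqref{eq:ell} gives
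\begin{equation}\label{eq:Lambda}
A(\w)=\sum_{E}\Lambda(E),\qquad \ell_G(\w)=\sum_{E:\,E\cap G\ne\emptyset}\Lambda(E).
\end{equation}
By Lemma~\ref{lem:euler} and ordinary inclusion--exclusion, every nonempty closed $E$ satisfies
\[
1=\sum_{H\in\Hw}(-1)^{|H|-1}\ind_{\{H\subset E\}}
=\sum_{H\in\Hw}\ \sum_{\emptyset\ne G\subset H}(-1)^{|H|-|G|}\ind_{\{G\cap E\ne\emptyset\}}.
\]
Nonempty subsets of holes are holes. Multiplying by $\Lambda(E)$ and summing therefore gives \eqref{eq:formula}.

If $\pi_*(\w)>0$, each hole $G$ has a translate $G'$ with $\Prob(G'\subset O)>0$. By Assumption~\ref{B} the law of the data determines the copula of $(X_{j'})_{j\in G}$. By stationarity this is the copula of $(X_j)_{j\in G}$. So every term of \eqref{eq:formula} is identified.

For the converse, note that a closest pair of stations of $J$ is a hole, and that singletons have the largest possible value of $\pi$. The minimum $\pi_*(\w)$ is thus attained at a hole $H$ with $|H|\ge2$. Take the functions of Lemma~\ref{lem:caps} for this hole. A vector $\x$ with a single nonzero coordinate gives $\sum_S(-1)^{|S|}\int f_S=0$. Put $M=2^{-|H|}\sum_S\int f_S$, which is positive since $D(\w)\neq0$. For $0\le\eta\le1/2$, let the profile equal $f_S/M$ with probability $2^{-|H|}(1+\eta(-1)^{|S|})$. Its integral has mean one, and the resulting vector with unit Fr\'echet margins satisfies Assumption~\ref{A}, with
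\begin{equation}\label{eq:eta}
\ell^{(\eta)}(\x)=\ell^{(0)}(\x)+\eta\,2^{-|H|}M^{-1}D(\x).
\end{equation}
The law of any subvector containing no translate of $H$ is free of $\eta$, while $A(\w)$ is strictly decreasing in $\eta$. If $\pi(H)=0$, the law of the data is free of $\eta$, and $\nu(\w)$ is not identified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
\emph{Upper bound.} Fix $G\in\Hw$ and condition on $O_1,\dots,O_n$, which fixes $G'$ and $N_G$. The variable $\bigvee_{j\in G}U_{j'}^{1/w_j}$ has distribution function $u^{\ell_G(\w)}$ on $[0,1]$. Its mean is $\mu_G=\ell_G(\w)/(1+\ell_G(\w))\le1/2$.

Given its rank, $U_{i,j'}$ is a uniform order statistic with mean $\widetilde U_{i,j'}$ and variance at most $1/(4n_{j'})$. Also $n_{j'}\ge N_G$, and $u\mapsto u^{1/w_j}$ is Lipschitz with constant $1/w_j$. For $N_G\ge1$ we obtain, conditionally,
\[
\|\hat\mu_G-\mu_G\|_2\le\frac1{2\sqrt{N_G}}\Big(1+\sum_{j\in G}\frac1{w_j}\Big).
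\]
The map $\mu\mapsto\mu/(1-\mu)$ is $4$-Lipschitz on $[0,1/2]$. Hence the conditional mean squared error of $\hat\ell_G$ is at most a constant times $1/(1+N_G)$, and this also holds when $N_G=0$.

The set $G$ has at most $d$ translates, so one of them is observed with probability $\pi'\ge\pi_*(\w)/d$. Thus $N_G$ dominates a binomial variable with parameters $n$ and $\pi'$, and $\E(1+N_G)^{-1}\le\min\{1,1/(n\pi')\}$. We conclude with \eqref{eq:formula}, Minkowski's inequality and the fact that $A\mapsto A/(1+A)$ is $1$-Lipschitz on $[0,1]$.

\emph{Lower bound.} We use the family \eqref{eq:eta}. The vectors $(f_S(s_k-y)/M)_{k\le d}$ take their nonzero values in a finite set $V$. Therefore
\[
\ell^{(\eta)}(\x)=\sum_{v\in V}\beta_\eta(v)\bigvee_kx_kv_k,
\]
where $\beta_\eta(v)$ is the expected measure of the set of $y$ that produce $v$. We discard the $v$ with $\beta_0(v)=0$. The others satisfy $|\beta_\eta(v)/\beta_0(v)-1|\le\eta$.

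The vector $\X$ can be realised as $X_k=\max_v v_k/\xi_v$, with independent exponential variables $\xi_v$ of rates $\beta_\eta(v)$. The Kullback--Leibler divergence between exponential laws of rates $\beta$ and $(1+u)\beta$ is $u-\ln(1+u)$, which is at most $u^2$ for $|u|\le1/2$. So the divergence between the laws of any subvector of $\X$ under $0$ and under $\eta$ is at most $|V|\eta^2$. It is zero if the subvector contains no translate of $H$. For the whole sample it is therefore at most $n\pi_*(\w)|V|\eta^2$.

Take $\eta=\min\{1/2,(n\pi_*(\w)|V|)^{-1/2}\}$, so that this divergence is at most $1$. By \eqref{eq:mado} and \eqref{eq:eta}, the two values of $\nu(\w)$ differ by at least $\eta\,2^{-|H|}|D(\w)|/(4M)$. By Le Cam's two-point bound \citep[Chapter~2]{Tsybakov}, the maximal risk of any estimator is at least an absolute constant times the square of this difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
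Put $\bar g=2q^{-h(\w)}$, so that $|g|\le\bar g$. For a nonempty closed set $E$, Assumption~\ref{C} and Lemma~\ref{lem:euler} give
\begin{equation}\label{eq:unbiased}
\E\,g(E\cap O)=1-\prod_{j\in E}(1-p_j)\Big(1+\sum_{H\in\Hw,\,H\subset E}(-1)^{|H|}\Big)=1 .
\end{equation}

\emph{Bias.} Let $S(t)=\{j:U_j>e^{-tw_j}\}$ and $\varphi(t)=\E\,g(S(t)\cap O)$. We may take $U_j=e^{-1/Z(s_j)}$, and then $S(t)=\bigcup_iE(r_i/t,y_i,f_i)$. Write $A=A(\w)\le1$. By \eqref{eq:Lambda}, the number of nonempty sets in this union is Poisson with mean $tA$. Given this number, the sets are independent with law $\Lambda/A$, which does not depend on $t$. Consequently
\[
\varphi(t)=e^{-tA}\sum_{k\ge1}\frac{(tA)^k}{k!}\,g_k,\qquad|g_k|\le\bar g,
\]
and $g_1=1$ by \eqref{eq:unbiased}. The function $\psi(t)=\varphi(t)/t$ extends to an entire function, with $\psi(0)=A$ and $|\psi(t)|\le e^4\bar g$ for complex $|t|\le2$. Cauchy's estimate gives $|\psi^{(L)}|/L!\le e^4\bar g$ on $[0,1]$.

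The numbers $1-2t_k$ are the zeros of the Chebyshev polynomial of degree $L$. The $\lambda_k$ are the values at $0$ of the Lagrange basis polynomials for the nodes $t_k$, and $\prod_kt_k=2\cdot4^{-L}$. The interpolation error formula yields
\begin{equation}\label{eq:bias}
\Big|\sum_k\lambda_k\psi(t_k)-A\Big|\le2e^4\bar g\,4^{-L}\le\frac{2e^4\bar g}n .
\end{equation}

\emph{Random error.} Let $\varphi_n$ be defined as $\hat\varphi$, with $U_{i,j}$ in place of $\widetilde U_{i,j}$. Since $g(\emptyset)=0$ and $\Prob(S(t)\ne\emptyset)\le t$, we have $\|\varphi_n(t)-\varphi(t)\|_2\le\bar g\sqrt{t/n}$.

Fix $j\in J$, put $b=1-e^{-tw_j}\le tw_j$, and condition on $n_j$. The observed rows with $U_{i,j}>1-b$ and those with $\widetilde U_{i,j}>1-b$ form two nested sets. The size of the first is binomial with parameters $n_j$ and $b$. The size of the second is the number $k_j$ of positive integers less than $(n_j+1)b$. Now $|k_j-n_jb|\le\min\{1,(n_j+1)b\}$, so $(k_j-n_jb)^2\le2nb$. The number of rows in the symmetric difference therefore has $L^2$ norm at most $\sqrt{3ntw_j}$.

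A row contributes to $\hat\varphi(t)-\varphi_n(t)$ only if it lies in one of these symmetric differences, and then it contributes at most $2\bar g/n$. As $\sum_j\sqrt{w_j}\le\sqrt d$,
\[
\|\hat\varphi(t)-\varphi(t)\|_2\le\bar g\sqrt{t/n}+2\bar g\sqrt{3dt/n}\le5\bar g\sqrt{dt/n}.
\]
Finally $\sin\vartheta_k\ge(2k-1)/(2L)$, so
\[
\sum_k\frac{|\lambda_k|}{\sqrt{t_k}}\le4L\sum_{k\ge1}\frac1{(2k-1)^2}\le5L.
\]
Together with \eqref{eq:bias}, this gives $\|\check\nu_n(\w)-\nu(\w)\|_2\le25\bar gL\sqrt{d/n}+2e^4\bar g/n$. With known margins only the bound on $\varphi_n-\varphi$ is needed, and it does not involve $d$.
\end{proof}

Theorem~\ref{th:del} rests on an inequality of integral geometry, also proved in Section~\ref{app:aux}. We regard $\T$ as the family of the index sets of its vertices, edges and triangles. For a convex set $K\subset\R^2$, let
\[
\Phi(K)=\int_{\R^2}\sum_{G\in\T}(-1)^{|G|-1}\ind_{\{s_j\in K+y\text{ for all }j\in G\}}\,dy .
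\]

\begin{lemma}\label{lem:del}
If $K$ is a planar convex body with inradius $\rho$ and elongation at most $a$, then
\[
|P-K|\le\Phi(K)\le(2a-1)\,|P+B(0,\rho)|\le(2a-1)\,|P-K| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:del}]
Let $\chi_G=\E\int\min_{j\in G}f(s_j-y)\,dy$. Then $\chi_G=1$ for a vertex and $\chi_G=2-\theta_G$ for an edge. For a triangle, $\chi_G=3-\sum_{e}\theta_e+\theta_G$, where $e$ runs over its three edges. An interior edge belongs to two triangles and a boundary edge to one, and there are $d-d_{\mathrm{int}}$ boundary edges. It follows that $\sum_{G\in\T}(-1)^{|G|-1}\chi_G=\theta_\T$. Writing maxima and minima as integrals over levels, we get
\[
\theta=\E\int_0^\infty|P-\{f>r\}|\,dr,\qquad\theta_\T=\E\int_0^\infty\Phi(\{f>r\})\,dr .
\]
Level sets of zero area contribute nothing. The others are convex with finite positive area, hence bounded, and differ from their closures by null sets. It remains to integrate Lemma~\ref{lem:del}.
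\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under the first mechanism, $\pi(H)>0$ if and only if $|H|\le k$. Under the second, $q^h\le\pi_*(\w)\le dq^h$. The first two claims thus follow from Theorems~\ref{th:id} and~\ref{th:minimax}.

Item (i) is immediate. Item (ii) is the parity argument associated with \citet{Doignon}. A lattice cell is a hole. Among any five stations, two have coordinates of the same parities, and their midpoint is another station, so the five do not form a hole.

For (iii), every set of at least 30 points in general position contains an empty convex hexagon \citep{HS}, and there are arbitrarily large sets in general position with no empty convex heptagon \citep{Horton}. Cutting such a set by a half-plane creates no new hole and gives every cardinality. Item (iv) is Theorem~2 of \citet{BGS}.
\end{proof}

\subsection{Proofs of auxiliary results}\label{app:aux}

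\begin{proof}[Proof of Lemma~\ref{lem:euler}]
The map $\tau$ is increasing and $S\subset\tau(S)$. If $i\in\tau(S)$ and $w_i\le w_k$, then $s_i\in\conv\{s_j:j\in S,\,w_j\le w_k\}$. Hence $\tau(\tau(S))=\tau(S)$.

For a closed set $T$, let $\ext T=\{j\in T:j\notin\tau(T\setminus\{j\})\}$. Given $k\in T$, every vertex $s_i$ of the polytope $\conv\{s_j:j\in T,\,w_j\le w_k\}$ has $i\in\ext T$, because $w_i\le w_k$. This polytope contains $s_k$, so $\tau(\ext T)=T$. It follows that $\tau(S)=T$ if and only if $\ext T\subset S\subset T$.

Now group the terms of $\sum_{S\subset E}(-1)^{|S|}=0$ according to $T=\tau(S)\subset E$. A group sums to zero unless $\ext T=T$, in which case it equals $(-1)^{|T|}$. For closed $T$, the equality $\ext T=T$ means that every $T\setminus\{j\}$ is closed. Intersections of closed sets are closed, so this means that $T$ is empty or a hole.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
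The idea is to take a storm that just covers $H$ and to shave off a small cap at each station of $H\setminus S$.

\emph{Construction.} For $j\in H$, let $Q_j=\conv\{s_i:i\in H,\,w_i\le w_j\}$. Since $H\setminus\{j\}$ is closed, there is a unit vector $u_j$ with $\langle u_j,s_i-s_j\rangle<0$ for all $i\in H\setminus\{j\}$ such that $w_i\le w_j$. In particular $s_j\notin Q_i$ if $w_i<w_j$. Since $H$ is closed, $s_k\notin Q_j$ whenever $k\in J\setminus H$ and $w_j\le w_k$. For $\varepsilon>0$ put
\[
K_j=Q_j+B(0,\varepsilon),\qquad\Gamma_j=\{s\in K_j:\langle u_j,s-s_j\rangle>-\varepsilon\}.
\]
The cap $\Gamma_j$ contains the interior of $B(s_j,\varepsilon)$ and has diameter $O(\varepsilon)$. We fix $\varepsilon$ so small that the following hold.
\begin{enumerate}
\item[(a)] The caps are pairwise disjoint, and $\Gamma_j\cap K_i=\emptyset$ if $w_i<w_j$.
\item[(b)] The distance from $s_k$ to $Q_j$ exceeds $2\varepsilon$ if $k\in J\setminus H$ and $w_j\le w_k$.
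\item[(c)] If, for some $y$, each $\Gamma_j+y$ contains a station $s_{k(j)}$, then $\{k(j):j\in H\}$ is a translate of $H$.
\end{enumerate}
Property (c) holds because the vectors $s_{k(j)}-s_j$ belong to a fixed finite set and are all within $O(\varepsilon)$ of $y$, so they coincide. For $S\subset H$ define
\[
K_j^S=K_j\setminus\bigcup\{\Gamma_i:i\in H\setminus S,\ w_i=w_j\},\qquad
f_S=\bigvee_{j\in H}w_j^{-1}\ind_{K_j^S}.
\]
If $w_i=w_j$, then $K_i=K_j$ and $K_i^S=K_j^S$. Thus $K_j^S$ is the intersection of $K_j$ with half-spaces, and is convex. If $w_i<w_j$, then $K_i^S\subset K_i\subset K_j^S$ by (a). So the level sets of $f_S$ are convex.

\emph{Factorisation.} Outside the caps, $f_S$ does not depend on $S$. On $\Gamma_j$ it depends only on whether $j\in S$, and it is at least as large when $j\in S$. As $\sum_S(-1)^{|S|}=0$,
\[
D(\x)=-\iint\Sigma(r,y)\,dr\,dy,\qquad
\Sigma(r,y)=\sum_{S\subset H}(-1)^{|S|}\prod_{k:\,x_k>0}\ind_{\{x_kf_S(s_k-y)\le r\}} .
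\]
Let $e$ be the product of these indicators over the stations outside all the sets $\Gamma_j+y$. Let $e_j^0$ and $e_j^1$ be their product over the stations in $\Gamma_j+y$, when $j\notin S$ and when $j\in S$ respectively. Then
\[
\Sigma(r,y)=e\prod_{j\in H}(e_j^0-e_j^1)\ge0 .
\]
Suppose that the support of $\x$ contains no translate of $H$. By (c), for each $y$ some $\Gamma_j+y$ contains no station of that support. Then $e_j^0=e_j^1=1$, and so $D(\x)=0$.

\emph{The value at $\w$.} Take $\x=\w$, $\|y\|<\varepsilon$, and $r<1$ larger than every ratio $w_k/w_j$ that is less than $1$. Then $w_kf_S(s_k-y)>r$ if and only if $s_k-y\in K_j^S$ for some $j\in H$ with $w_j\le w_k$. By (b), this never happens for $k\in J\setminus H$. For $k\in H$ we have $s_k-y\in\Gamma_k$, so by (a) it happens exactly when $k\in S$. Only $S=\emptyset$ contributes to $\Sigma(r,y)$, which equals $1$. These pairs $(r,y)$ have positive measure, and hence $D(\w)<0$.
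\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:del}]
The last inequality holds because $-K$ contains a disc of radius $\rho$.

\emph{Step 1: the integrand counts components.} Let $W$ be the union of the simplices of $\T$ whose vertices all lie in $K+y$. Suppose that $\R^2\setminus W$ has a bounded component. This component is open and contained in $\conv W$, so it meets the interior of a triangle of $\T$ that is not part of $W$. It then contains the whole interior of that triangle. The vertices of the triangle thus lie in $\conv W\subset K+y$, a contradiction. By Euler's formula, the integrand of $\Phi(K)$ is therefore the number of connected components of $W$. It is at least $1$ for $y\in P-K$, which proves the first inequality.

\emph{Step 2: reduction to polygons.} Both $\Phi$ and the inradius are continuous on convex bodies for the Hausdorff distance. The elongation is upper semicontinuous, since a limit of largest inscribed discs is a largest inscribed disc. We may thus assume that $K$ is a polygon with no two parallel sides. Its largest inscribed disc is then unique. After translating $K$ and rescaling both $K$ and $P$, this disc is $B_0=B(0,1)$, and $K\subset B(0,a)$. For $0\le t<1$ let $K_t=\{z:B(z,t)\subset K\}$. This is the polygon obtained by moving each side line of $K$ inwards by $t$.

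\emph{Step 3: largest discs.} For $x\in K$, let $t(x)$ be the largest radius of a disc that contains $x$ and is contained in $K$. We observe that
\begin{equation}\label{eq:grow}
t(x')>t\quad\text{whenever $x'$ is interior to a disc }B(z,t)\subset K\text{ with }t<1 .
\end{equation}
Indeed, for small $\varepsilon>0$ the disc $(1-\varepsilon)B(z,t)+\varepsilon B_0$ is larger, lies in $K$ and contains $x'$.

Let $x$ be an interior point of $K$ outside $B_0$, and let $B(z,t)$ attain $t=t(x)$. Then $0<t<1$. By \eqref{eq:grow}, $x=z+tu$ for a unit vector $u$. The point $z$ maximises $\langle\cdot,u\rangle$ over $K_t$. Otherwise a small move of $z$ within $K_t$ would make $x$ interior to the disc, contrary to \eqref{eq:grow}. Moreover $z$ is a vertex of $K_t$. If it were interior to a side, $u$ would be the outer normal of that side, and $x$ would lie on the boundary of $K$.

\emph{Step 4: one station for each component.} Let $V_j$ be the closed Voronoi cell of $s_j$. It is the intersection of the half-planes determined by the neighbours of $j$ in $\T$. Hence
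\begin{equation}\label{eq:greedy}
z\notin V_j\quad\Longrightarrow\quad\|s_k-z\|<\|s_j-z\|\ \text{ for some neighbour $k$ of $j$}.
\end{equation}
For almost every $y$, no station lies on the boundary of $K+y$, and $y$ has a unique nearest station. By repeated use of \eqref{eq:greedy} with $z=y$, all the stations in $B_0+y$ belong to one component of $W$.

In any other component choose a station $s_j$ that maximises $t(s_j-y)$, and write $s_j-y=z+tu$ as in Step~3. We claim that $z+y=s_j-tu$ belongs to $V_j$. If not, \eqref{eq:greedy} gives a neighbour $s_k$ interior to $B(z+y,t)\subset K+y$. This neighbour is in the same component, and $t(s_k-y)>t$ by \eqref{eq:grow}, contrary to the choice of $s_j$. Thus $s_j-y$ belongs to
\[
M_j=\big\{z+tu:\ 0<t<1,\ \|u\|=1,\ z\text{ a vertex of }K_t\text{ maximising }\langle\cdot,u\rangle,\ s_j-tu\in V_j\big\}.
\]
Integrating over $y$, we obtain
\begin{equation}\label{eq:count}
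\Phi(K)\le|P+B_0|+\sum_{j=1}^d|M_j| .
\end{equation}

\emph{Step 5: the area of $M_j$.} Let $b(u,t)=t+\max_{z\in K_t}\langle z,u\rangle$, the support function of $K_t+B(0,t)$. These sets decrease with $t$, so $b(u,\cdot)$ is nonincreasing. From $(1-t)K+tB_0\subset K$ we get $(1-t)K\subset K_t$. Since $b(u,0)\le a$, this gives
\begin{equation}\label{eq:b}
b(u,0)-b(u,t)\le t\,\big(b(u,0)-1\big)\le(a-1)\,t .
\end{equation}
Apart from finitely many values of $t$, whose contribution to $M_j$ is a null set, $(0,1)$ splits into finitely many intervals on which $K_t$ keeps the same sides. On such an interval each vertex $z(t)$ is an affine function of $t$, and its arc of outer unit normals is fixed. These arcs partition the unit circle, up to their endpoints. On the product of the interval and the arc, the map $(t,u)\mapsto z(t)+tu$ has absolute Jacobian
\[
t\,\big|\langle z'(t),u\rangle+1\big|=t\,|\partial_tb(u,t)| ,
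\]
where $u$ is parametrised by arc length. Put $\sigma_j(u)=\sup\{t\in[0,1]:s_j-tu\in V_j\}$. This is the radial function of the convex set $V_j\cap B(s_j,1)$ about $s_j$ in the direction $-u$. By the area formula, the monotonicity of $b$ and \eqref{eq:b},
\[
|M_j|\le\int_{\|u\|=1}\int_0^{\sigma_j(u)}t\,|\partial_tb(u,t)|\,dt\,du
\le(a-1)\int_{\|u\|=1}\sigma_j(u)^2\,du
=2(a-1)\,|V_j\cap B(s_j,1)| .
\]
The sets $V_j\cap B(s_j,1)$ partition $P+B_0$ up to a null set. Hence \eqref{eq:count} gives $\Phi(K)\le(2a-1)|P+B_0|$.
\end{proof}

\end{document}
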